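# Model-Based Offline Learning in Zero-Sum Markov Games Beyond the Minimax Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many logged transitions are needed to find an $\varepsilon$-Nash equilibrium of a discounted zero-sum Markov game with $S$ states, action sets of sizes $A$ and $B$, and effective horizon $H=\frac1{1-\gamma}$. The best known guarantee, due to Yan, Li, Chen and Fan, is $\widetilde O(C^\star_{\mathsf{clipped}}S(A+B)H^3/\varepsilon^2)$. We give an algorithm that always meets this guarantee and, on every instance, also succeeds with $\widetilde O(C^\star SH^3/\varepsilon^2+\Gamma/\varepsilon)$ samples. Here $C^\star$ and $C^\star_{\mathsf{clipped}}$ are the unilateral concentrability coefficient and its clipped version, and $\Gamma$ is an explicit finite constant of the instance. The factor $A+B$ thus leaves the leading term under no additional assumption. We prove that the new leading term is tight and that an instance-dependent remainder is necessary. For games with a unique equilibrium, we also determine the local asymptotic minimax risk, including its exact constant.

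**Keywords:** zero-sum Markov games, offline RL, unilateral coverage, instance optimality, local minimax risk

## 1 Introduction

In competitive multi-agent reinforcement learning (RL), experimenting against a live opponent is often too costly, so a strategy must be learned from records of earlier play. The basic model is the two-player zero-sum Markov game of Shapley (1953), and the goal is to approximate a Nash equilibrium (NE).

**Data coverage and the number of actions.** Cui and Du (2022a) showed that covering an NE is not enough: in the worst case the data must also cover its unilateral deviations. Under this condition, Yan et al. (2024, Theorem 1) proved that pessimistic value iteration finds an $\varepsilon$-NE with probability $1-\delta$ once

$$N\gtrsim \frac{C^\star_{\mathsf{clipped}}S(A+B)H^3}{\varepsilon^2}\log\frac N\delta. \tag{1}$$

This is minimax optimal up to logarithms, so any polynomial improvement must depend on the instance. Those authors left such improvements open (their Remark 2 and Appendix B.5). They noted that their variance terms involve a random value estimate, that equilibria need not be unique, and that games lack an evident analogue of the optimality gap.

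**An overview of main results.**

- Theorem 1 gives one algorithm with three finite-sample guarantees. The first is a variance-dependent refinement of (1). The second has leading term at most $C^\star SH^3/\varepsilon^2$ on every instance. The third applies when the NE is unique, as it is for almost every game, and yields
$$\widetilde O\left(\frac{C^\star SH^3}{\varepsilon^2}+\frac{C^\star_{\mathsf{clipped}}S(A+B)H^4}{\kappa^\star\varepsilon}\right), \tag{2}$$
where $\kappa^\star>0$ generalizes the optimality gap.
- Theorem 2 gives the exact local asymptotic minimax risk at every game with a unique NE.
- Theorem 3 shows that $A+B$ cannot be removed uniformly over instances, even in terms of the larger coefficient $C^\star$.

**Notation.** A triple $(s,a,b)$ is abbreviated to $x$. For an array $y$ on triples, $y_{s,b}=(y(s,a,b))_a\in\mathbb R^A$, and $y(s)$ is the $A\times B$ matrix at $s$. We write $\circ$ for the entrywise product, $\Delta(\cdot)$ for the simplex, and $\mathsf{sd}_p(V)$ for the standard deviation of $V(s')$ under $s'\sim p$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants, and $0/0=0$.

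## 2 Problem formulation

### 2.1 Preliminaries

**Zero-sum Markov games.** A game consists of states $\mathcal S$, action sets $\mathcal A,\mathcal B$, transition probabilities $P_x\in\Delta(\mathcal S)$, rewards $r_x\in[0,1]$, and a discount $\gamma\in(0,1)$. Fix an initial distribution $\rho$. Stationary policies $\mu$ of the max-player and $\nu$ of the min-player have discounted value $V^{\mu,\nu}$ and occupancy
$$d^{\mu,\nu}(x)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P(x_t=x\mid s_0\sim\rho;\mu,\nu).$$
We put $V(\rho)=\rho^\top V$, $V^{\mu,\star}=\min_\nu V^{\mu,\nu}$ and $V^{\star,\nu}=\max_\mu V^{\mu,\nu}$.

**Nash equilibrium.** Let $\mathsf{val}$ denote the value of a matrix game. The equations $Q^\star=r+\gamma PV^\star$ and $V^\star(s)=\mathsf{val}\,Q^\star(s)$ have a unique solution. An NE $(\mu^\star,\nu^\star)$ plays a saddle point of $Q^\star(s)$ at every state. Accuracy is measured by
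$$\mathsf{Gap}(\mu,\nu)=V^{\star,\nu}(\rho)-V^{\mu,\star}(\rho).$$
The *mirrored game* exchanges the players and replaces $r$ by $1-r$. It transfers statements about the max-player to the min-player.

### 2.2 Offline dataset

We observe $N\ge8$ independent samples $(x,r_x,s')$ with $x\sim d_{\mathsf b}$ and $s'\sim P_x$. Our coverage assumption is that of Yan et al. (2024).

**Assumption 1.** For some NE $(\mu^\star,\nu^\star)$, the coefficients
$$C^\star=\sup_{d,x}\frac{d(x)}{d_{\mathsf b}(x)},\qquad C^\star_{\mathsf{clipped}}=\sup_{d,x}\frac{\min\{d(x),\frac1{S(A+B)}\}}{d_{\mathsf b}(x)}$$
are finite, where $d$ ranges over all $d^{\mu^\star,\nu}$ and $d^{\mu,\nu^\star}$. (One is finite exactly when the other is.)

### 2.3 Instance parameters

**Coverage and variance.** Let $\sigma_x=\gamma\,\mathsf{sd}_{P_x}(V^\star)$, and let $d_{\min}$ be the smallest positive entry of $d_{\mathsf b}$. For $q\in\{1,2\}$, set
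$$K=\max_\nu\sum_x\frac{d^{\mu^\star,\nu}(x)}{d_{\mathsf b}(x)},\qquad \Phi_q=H\max_\nu\sum_{s,b}\left\|\left(\frac{d^{\mu^\star,\nu}(s,a,b)\,\sigma_{s,a,b}}{\sqrt{d_{\mathsf b}(s,a,b)}}\right)_{a}\right\|_q .$$

**Sharpness.** Let $\mathsf{Opt}(Q)$ be the set of maximin strategies of a matrix $Q$. The *sharpness* of $Q$ is the largest $\kappa\le H$ such that
$$\mathsf{val}\,Q-\min_b\,(w^\top Q)_b\ \ge\ \kappa\min_{w'\in\mathsf{Opt}(Q)}\|w-w'\|_1\qquad\text{for all }w\in\Delta(\mathcal A).$$
It is always positive. Indeed, by Hoffman (1952), the distance to a nonempty polyhedron is at most a constant times the largest constraint violation. For a nonconstant single column, sharpness is half the smallest positive optimality gap.

Let $\kappa^\star$ be the smallest sharpness among the matrices $Q^\star(s)$. Define $\kappa^\circ$ likewise for the *covered game*
$$Q^\circ(x)=\mathbb 1\{d_{\mathsf b}(x)>0\}\,(r_x+\gamma P_xV^\circ),\qquad V^\circ(s)=\mathsf{val}\,Q^\circ(s).$$
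The two constants agree when $d_{\mathsf b}$ has full support.

In the main text, $K$ and $\Phi_q$ denote the larger of their values in the original and mirrored games, while $\kappa^\star$ and $\kappa^\circ$ denote the smaller.

**Lemma 1.** Under Assumption 1,
$$1\le K\le\min\{2C^\star_{\mathsf{clipped}}S(A+B),\,1/d_{\min}\},\qquad \Phi_2^2\le\Phi_1^2\le2KH^3,\qquad \Phi_2^2\le2C^\star SH^3 .$$

## 3 Algorithm and main theory

### 3.1 Algorithm design

For a fixed mixed action, estimation errors add in $\ell_2$. For a mixed action selected from the same data, they can add in $\ell_1$, and this produces the factor $A+B$ in (1). We therefore pay the $\ell_1$ price only for departures from an *anchor* learned on independent data.

**The empirical game.** Put $\iota=\log(N/\delta)$ and $\lambda=C_{\mathsf b}\iota$, where $C_{\mathsf b}$ is a large universal constant. In a batch of $M$ samples, let $n_x$ count the occurrences of $x$. Call $x$ *retained* if $n_x\ge\lambda$. For retained $x$, let $\widehat r_x=r_x$, let $\widehat P_x$ be the empirical transition law, and define for $\theta\ge\lambda$
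$$\beta_x^\theta(V)=\gamma\sqrt{\frac{\theta}{n_x}\mathsf{sd}^2_{\widehat P_x}(V)+\Big(\frac{2H\theta}{n_x}\Big)^2},\qquad \beta=\beta^\lambda .$$
For other triples, set $\widehat r_x=0$, $\widehat P_x=0$ and $\beta^\theta_x=0$.

**Penalties.** We use three kinds of penalty $p_{s,b}(w;V)$ on mixed actions $w\in\Delta(\mathcal A)$.

- The *pointwise* penalty is $\|w\circ\beta_{s,b}(V)\|_1$.
- The *pilot* penalty is $\|w\circ\beta^{\Lambda^2\lambda}_{s,b}(V)\|_2$, where $\Lambda=2\sqrt A$.
- The penalty *anchored* at a policy $\mu^0$ with level $i\ge0$ is
$$\|w\circ\beta_{s,b}(V)\|_2+\psi_{s,b}(w),\qquad \psi_{s,b}(w)=6H\sum_{a:\,(s,a,b)\text{ retained}}|w_a-z_a|\sqrt{\frac\lambda{n_{s,a,b}}}, \tag{3}$$
where $z_a=\mu^0(a\mid s)\,\mathbb 1\{n_{s,a,b}\ge4^i\lambda\}$.

**Pessimistic Bellman operator.** For a finite list $\mathcal P$ of penalties, let
$$(\mathcal TV)(s)=\max\Big\{-H,\ \max_{p\in\mathcal P}\max_{w\in\Delta(\mathcal A)}\min_b\big[w^\top(\widehat r+\gamma\widehat PV)_{s,b}-p_{s,b}(w;V)\big]\Big\}. \tag{4}$$
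This is a $\gamma$-contraction of $[-H,H]^S$ (Lemma 2), so value iteration converges geometrically. Each maximization over $w$ is a concave program. The routine $\mathsf{Solve}(\text{batch},\mathcal P)$ returns the fixed point and, at each state, a maximizing $w$. We analyze exact fixed points.

**Algorithm 1 (anchored pessimistic value iteration).**

1. Let $J=\lfloor\log_2N\rfloor-1$. Form disjoint batches $\mathcal D_1,\dots,\mathcal D_J$ of sizes $M_j=2^j$. Let $\mu_0$ be uniform.
2. Compute $(\widetilde V,\widetilde\mu)=\mathsf{Solve}(\mathcal D_{J-1},\{\text{pilot penalty}\})$.
3. For $j=1,\dots,J$, compute $(V_j,\mu_j)=\mathsf{Solve}(\mathcal D_j,\mathcal P_j)$. The list $\mathcal P_j$ contains the pointwise penalty and the penalties anchored at $\mu_{j-1}$ with levels $0,\dots,J$. The last list also contains the penalty anchored at $\widetilde\mu$ with level $0$.
4. Output $\widehat\mu=\mu_J$. Obtain $\widehat\nu$ by the same steps in the mirrored game.

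The algorithm needs neither $\rho$, nor $\varepsilon$, nor any parameter from Section 2.3.

### 3.2 Theoretical guarantees

**Theorem 1.** There is a universal constant $c_1$ with the following property. Let Assumption 1 hold, and let $\delta\in(0,1)$ and $\varepsilon\in(0,H]$. With probability at least $1-\delta$, Algorithm 1 achieves $\mathsf{Gap}(\widehat\mu,\widehat\nu)\le\varepsilon$, provided that **any one** of the following holds:

$$\text{(a)}\quad N\ge c_1\iota\left(\frac{\Phi_1^2}{\varepsilon^2}+\frac{KH^2}{\varepsilon}\right);$$

$$\text{(b)}\quad N\ge c_1\iota\left(\frac{\Phi_2^2}{\varepsilon^2}+\frac{(A+B)H^5}{d_{\min}\,\kappa^\circ\,\varepsilon}\right);$$

$$\text{(c)}\quad\text{the NE is unique and }\ N\ge c_1\iota\left(\frac{\Phi_2^2}{\varepsilon^2}+\frac{KH^4\iota}{\kappa^\star\,\varepsilon}\right).$$

By Lemma 1, condition (1) implies (a), so the earlier guarantee is preserved with the same logarithm. Condition (a) can be much weaker. For example, it scales as $1/\varepsilon$ when transitions are deterministic.

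Part (b) holds for every instance, including those with many equilibria. Its leading term is at most of order
$$\min\{C^\star S,\ C^\star_{\mathsf{clipped}}S(A+B)\}\,\frac{H^3\iota}{\varepsilon^2}.$$
Part (c) removes the dependence on $d_{\min}$ and gives (2).

**Remark 1.** For each $P$, the NE is unique for Lebesgue-almost every $r$. Matrices with a unique saddle point form an open dense set (Bohnenblust et al., 1950). The complement is semialgebraic and therefore null. The map $Q\mapsto Q-\gamma P\,\mathsf{val}\,Q$ sends $Q^\star$ to $r$, and it sends null sets to null sets because it is Lipschitz.

We next identify the exact difficulty of a game with a unique NE. Write $d^\star=d^{\mu^\star,\nu^\star}$. Let $G$ have independent entries $G_x\sim\mathcal N(0,\sigma_x^2/d_{\mathsf b}(x))$ on the support of $d^\star$. Define
$$\ell(y)=H\max_{\nu}\,\langle d^{\mu^\star,\nu}-d^\star,\,y\rangle,\qquad \mathcal W^-=\inf_{u}\ \mathbb E\,\ell(G-u).$$
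The maximum is over policies with $\operatorname{supp}\nu(s)\subseteq\operatorname{supp}\nu^\star(s)$ for all $s$, and $u$ is a deterministic vector. Let $\ell^+$ and $\mathcal W^+$ be the mirrored counterparts, and put $\mathcal W=\mathcal W^-+\mathcal W^+$. Finally, let $\mathcal U_N(R)$ be the set of kernels $P'$ with $|P'-P|\le RP/\sqrt N$ entrywise.

**Theorem 2.** Let Assumption 1 hold and let the NE be unique. Then
$$\lim_{R\to\infty}\ \liminf_{N\to\infty}\ \inf_{(\widehat\mu,\widehat\nu)}\ \sup_{P'\in\mathcal U_N(R)}\sqrt N\,\mathbb E_{P'}\big[\mathsf{Gap}_{P'}(\widehat\mu,\widehat\nu)\big]=\mathcal W .$$
A single estimator, which uses only the data, $\rho$ and $\gamma$, satisfies $\limsup_N\sup_{P'\in\mathcal U_N(R)}\sqrt N\,\mathbb E_{P'}[\mathsf{Gap}_{P'}]\le\mathcal W$ for every such instance and every $R$.

This estimator differs from Algorithm 1 and is described in Appendix D.2.

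**Remark 2.** For all $S\ge3$, $A=B\ge2$, $\gamma\ge\frac12$ and $C\ge8A$, Appendix D.4 exhibits an instance with $C^\star_{\mathsf{clipped}}\asymp C^\star=C$ and $\mathcal W^2\asymp C^\star SH^3\log A$. The leading term in Theorem 1(b, c) is therefore tight up to logarithms. On this instance, (1) is larger than that term by a factor of order $A+B$.

The remainders in Theorem 1 cannot simply be dropped.

**Theorem 3.** There is a universal $c>0$ with the following property. Let $S\ge3$, $A,B\ge2$, $\gamma\ge\frac12$, $C\ge8(A+B)$, $0<\kappa\le\frac{H}{16\log(A+B)}$ and $0<\varepsilon\le c\kappa$. If
$$N\le\frac{c\,CS(A+B)H^3}{\kappa\,\varepsilon\,\log(A+B)},$$
then every estimator has $\mathbb E[\mathsf{Gap}]\ge\varepsilon$ on some instance with $C^\star\le C$ and $\kappa^\star=\kappa^\circ=\kappa$.

Taking $\kappa\asymp\varepsilon$ shows that the worst-case rate in terms of $C^\star$ contains $A+B$. The lower bound of Yan et al. (2024) does not give this, because its instances have $C^\star\asymp C^\star_{\mathsf{clipped}}S(A+B)$.

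## 4 Related works

**Offline Markov games.** Yan et al. (2024) is the closest work. Our pointwise penalty, the auxiliary opponent policy and the self-bounding step follow their analysis. Strategy-wise $\ell_2$ penalties are due to Cui and Du (2022b), and our pilot penalty is a Bernstein version of theirs. Their bound avoids $A+B$ when a small class containing an NE is supplied in advance. We need no such class. Zhang et al. (2023) trade coverage against the suboptimality of deviations. The fast rates of Chen et al. (2026) concern KL-regularized games.

**Instance-dependent theory.** For offline MDPs, Yin and Wang (2021) obtained the analogue of $\Phi_1$, and Wang et al. (2022) obtained gap-dependent $1/\varepsilon$ rates by thresholding. Khamaru et al. (2021) study local optimality for value estimation. Maiti et al. (2023) and Jiang and Zhang (2026) treat matrix games whose entries the learner can query. Sharpness is familiar from equilibrium computation (Gilpin et al., 2012; Wei et al., 2021). Shifting an efficient estimate under an asymmetric loss appears in Hirano and Porter (2009).

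**Model-based RL.** The leave-one-out argument comes from Agarwal et al. (2020) and Li et al. (2024), and the total-variance argument from Azar et al. (2013). Anchoring resembles reference-advantage decomposition (Zhang et al., 2020), applied here to policies rather than values.

## 5 Discussion

The factor $A+B$ is necessary in the worst case, but on each fixed instance it can be moved out of the leading term. Two questions remain open. First, the remainders in Theorem 1(b, c) can be large, and we have not shown them to be optimal. In particular, Theorem 3 uses games with multiple equilibria. Second, Theorem 2 does not give the local minimax constant when the NE is not unique.

## A Additional notation and preliminary facts

In the proofs, $K,\Phi_q,\kappa^\star,\kappa^\circ$ denote the max-player's versions. We use four facts.

**(F1)** With $\mu$ fixed, the min-player faces an MDP. Every history-dependent policy has the occupancy of a stationary one, and a linear function of the occupancy is maximized by a deterministic stationary policy (Puterman, 1994).

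**(F2)** Telescoping gives, for every vector $V$,
$$V^{\mu,\nu}(\rho)-V(\rho)=H\sum_xd^{\mu,\nu}(x)\,[r_x+\gamma P_xV-V(s)].$$

**(F3)** The map $\mathsf{val}$ is monotone and $1$-Lipschitz in $\|\cdot\|_\infty$. The map $\mathsf{sd}_p$ is a seminorm bounded by $\|\cdot\|_\infty$.

**(F4)** We have $0\le V^\circ\le V^\star$ and $Q^\circ\le Q^\star$, with equality on every state and triple visited by some pair $(\mu^\star,\nu)$. The inequalities follow from monotonicity. For equality, note that from such a state $\mu^\star$ never meets an uncovered triple, so it still guarantees $V^\star$.

## B Proof of Theorem 1

We prove a slightly stronger statement, in which $V_J$ certifies the output policy.

**Theorem 4.** Under Assumption 1, with probability at least $1-\delta/2$, we have $V_J\le V^{\widehat\mu,\star}$, and $V^\star(\rho)-V_J(\rho)$ is at most a universal constant times each of
$$\text{(a) }\ \Phi_1\sqrt{\frac\iota N}+\frac{KH^2\iota}N,\qquad \text{(b) }\ \Phi_2\sqrt{\frac\iota N}+\frac{AH^5\iota}{d_{\min}\kappa^\circ N},\qquad \text{(c) }\ \Phi_2\sqrt{\frac\iota N}+\frac{KH^4\iota^2}{\kappa^\star N}.$$
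Bound (c) requires a unique NE.

Applying this to the original and mirrored games proves Theorem 1. Steps 1 and 2 analyze one call of $\mathsf{Solve}$. Step 3 proves (a), Step 4 proves (b) by extrapolating from the pilot, and Step 5 proves (c) by a recursion over batches. The lemmas are proved in Appendix C.

### B.1 Step 1: properties of the operator

**Lemma 2.** The operator $\mathcal T$ maps $[-H,H]^S$ into itself and is a $\gamma$-contraction there in $\|\cdot\|_\infty$.

### B.2 Step 2: concentration and pessimism

Consider a call of $\mathsf{Solve}$ with batch size $M$ and output $(V,\mu)$. For retained $x$, put
$$E_x=\gamma(\widehat P_x-P_x)V,\qquad (\mathsf QV')(x)=r_x+\gamma P_xV'.$$
Set both to zero on other triples. Then $\widehat r+\gamma\widehat PV=\mathsf QV+E$.

**Lemma 3.** With probability at least $1-\delta/2$, the following hold in all calls.

1. If $Md_{\mathsf b}(x)\ge\lambda$, then $Md_{\mathsf b}(x)/2\le n_x\le2Md_{\mathsf b}(x)$.
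2. For retained $x$ and all $\theta\ge\lambda$,
$$\tfrac12\omega_x^\theta\le\beta_x^\theta(V)\le3\omega_x^\theta,\qquad \omega_x^\theta:=\gamma\Big(\sqrt{\theta/n_x}\;\mathsf{sd}_{P_x}(V)+H\theta/n_x\Big).$$
3. We have $|z^\top E_{s,b}|\le\|z\circ\beta_{s,b}(V)\|_2$ whenever $z$ is a standard basis vector or a truncated anchor from (3) used at $(s,b)$.

We work on this event from now on. Item 1 implies
$$\frac{\lambda}{n_x}\le\frac{2\lambda}{Md_{\mathsf b}(x)}\ \text{ for retained }x,\qquad 1\le\frac{2\lambda}{Md_{\mathsf b}(x)}\ \text{ for other }x. \tag{5}$$

**Lemma 4.** In every call, for all $s$, $w\in\Delta(\mathcal A)$ and $p\in\mathcal P$,
$$\min_b\big[w^\top(\mathsf QV)_{s,b}-2p_{s,b}(w;V)\big]\ \le\ V(s)\ \le\ \min_b\mu(s)^\top(\mathsf QV)_{s,b}. \tag{6}$$
Moreover, $V\le V^{\mu,\star}\le V^\star$ and $V(s)\le\min_b\mu(s)^\top Q^\star_{s,b}$. In the pilot call we also have, for all $s,b$,
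$$\widetilde\mu(s)^\top(\mathsf Q\widetilde V)_{s,b}\ \ge\ \widetilde V(s)+\tfrac\Lambda2\|\widetilde\mu(s)\circ\beta_{s,b}(\widetilde V)\|_2. \tag{7}$$

### B.3 Step 3: a variance-dependent error bound

We measure error at all times along unilateral deviations:
$$\mathcal E(V)=\sup_{\nu,\ t\ge0}\ \gamma^t\,\mathbb E^{\mu^\star,\nu}\big[(V^\star-V)(s_t)\big].$$
Thus $V^\star(\rho)-V(\rho)\le\mathcal E(V)\le2H$.

**Lemma 5.** Suppose $\mathcal P$ contains the penalty $\|w\circ\beta^\theta_{s,b}(V)\|_q+\psi_{s,b}(w)$, where $\psi=0$ for the pointwise and pilot penalties. Then
$$\mathcal E(V)\lesssim\Phi_q\sqrt{\frac\theta M}+\frac{KH^2\theta}{M}+H\max_\nu\sum_{s,b}d^{\mu^\star,\nu}(s,b)\,\psi_{s,b}(\mu^\star(s)).$$

Since $M_J>N/4$, the pointwise penalty in the last call gives Theorem 4(a).

### B.4 Step 4: extrapolating from the pilot

We show that the last call divides the pilot's error by a factor of order $\Lambda$, up to a second-order term.

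**Reductions.** If $\Lambda<48$, then (b) follows from (a), because $\Phi_1\le\sqrt A\,\Phi_2$ and $K\le1/d_{\min}$. So assume $\alpha:=48/\Lambda\le1$. Set
$$\zeta=H\sqrt{\lambda/(Nd_{\min})}.$$
The remainder in (b) is of order $\Lambda^2H^3\zeta^2/\kappa^\circ$. If $\Lambda\zeta$ exceeds a small universal constant $c_0$, this remainder is $\gtrsim H$ and (b) is trivial. So assume $\Lambda\zeta\le c_0$.

Both of the last two batches have size at least $N/8$. By Lemma 3(1), both retain exactly the support of $d_{\mathsf b}$, and $\sqrt{\lambda/n_x}\le4\zeta/H$ there. Hence the pilot and final calls share the same affine map $\mathsf Q$, and $\mathsf QV^\circ=Q^\circ$.

**Crude bounds.** The pointwise penalty is $\lesssim\zeta$ and the pilot penalty is $\lesssim\Lambda\zeta$. The map $V\mapsto\mathsf{val}\,\mathsf QV$ is a monotone $\gamma$-contraction with fixed point $V^\circ$. Therefore (6) gives
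$$0\le V^\circ-V_J\lesssim H\zeta,\qquad 0\le V^\circ-\widetilde V\lesssim H\Lambda\zeta. \tag{8}$$

Fix $s$ and write $\widetilde w=\widetilde\mu(s)$ and $\widetilde Q=\mathsf Q\widetilde V\le Q^\circ$. By (6), $\min_b\widetilde w^\top Q^\circ_{s,b}\ge\widetilde V(s)$. Sharpness then supplies $w^\circ\in\mathsf{Opt}(Q^\circ(s))$ with
$$\|\widetilde w-w^\circ\|_1\lesssim H\Lambda\zeta/\kappa^\circ. \tag{9}$$

**The comparator.** Define
$$w=(1-\alpha)w^\circ+\alpha\widetilde w,\qquad W=(1-\alpha)V^\circ+\alpha\widetilde V .$$
Since $\mathsf QW=(1-\alpha)Q^\circ+\alpha\widetilde Q$, expansion yields
$$w^\top(\mathsf QW)_{s,b}=(1-\alpha)\,{w^\circ}^\top Q^\circ_{s,b}+\alpha\,\widetilde w^\top\widetilde Q_{s,b}-\alpha(1-\alpha)(\widetilde w-w^\circ)^\top(\widetilde Q-Q^\circ)_{s,b}.$$
Let $\beta'$ denote $\beta^\lambda(\widetilde V)$ computed on $\mathcal D_{J-1}$. Apply optimality of $w^\circ$ to the first term, (7) to the second, and (8)–(9) to the third. For every $b$ and a universal $c'$,
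$$w^\top(\mathsf QW)_{s,b}\ge W(s)+24\|\widetilde w\circ\beta'_{s,b}\|_2-c'H^2\Lambda\zeta^2/\kappa^\circ. \tag{10}$$

**The penalty of the comparator.** By Lemma 3(1), each count in $\mathcal D_J$ is at least half the corresponding count in $\mathcal D_{J-1}$. Lemma 3(2), (F3) and (8) show that the widths in the last call satisfy
$$\beta_x(V_J)\le12\beta'_x+O(\Lambda\zeta^2),\qquad \beta_x(V_J)\lesssim\zeta .$$
For the penalty $p$ anchored at $\widetilde\mu$ with level $0$, we obtain
$$2p_{s,b}(w;V_J)\le24\|\widetilde w\circ\beta'_{s,b}\|_2+O\big(\Lambda\zeta^2+\zeta\|w-\widetilde w\|_1\big). \tag{11}$$
By (9) and $\kappa^\circ\le H$, the last term is $O(H\Lambda\zeta^2/\kappa^\circ)$.

**Conclusion.** Let $y=\max_s(W(s)-V_J(s))_+$, so that $\mathsf QV_J\ge\mathsf QW-\gamma y$. Insert (10) and (11) into (6). The $\ell_2$ terms cancel, leaving
$$V_J(s)\ge W(s)-\gamma y-O(H^2\Lambda\zeta^2/\kappa^\circ)\qquad\text{for all }s.$$
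Hence $y\lesssim H^3\Lambda\zeta^2/\kappa^\circ$. By (F4), $V^\circ(\rho)=V^\star(\rho)$. Applying Lemma 5 to the pilot call with $\theta=\Lambda^2\lambda$ gives
$$V^\star(\rho)-V_J(\rho)\le\alpha\,\mathcal E(\widetilde V)+y\lesssim\Phi_2\sqrt{\frac\lambda N}+\frac{\Lambda KH^2\lambda}{N}+\frac{H^3\Lambda\zeta^2}{\kappa^\circ}.$$
Together with $K\le1/d_{\min}$, this proves (b).

### B.5 Step 5: the recursion for a unique equilibrium

Write $\mathcal E_j=\mathcal E(V_j)$ and
$$D_j=\max_\nu\sum_sd^{\mu^\star,\nu}(s)\,\|\mu_j(s)-\mu^\star(s)\|_1 .$$
Uniqueness, sharpness and Lemma 4 give $\|\mu_j(s)-\mu^\star(s)\|_1\le(V^\star-V_j)(s)/\kappa^\star$. Splitting the occupancy at time $\lceil H\log N\rceil$, we get
$$D_j\le(1-\gamma)\sum_{t\ge0}\min\Big\{\frac{\mathcal E_j}{\kappa^\star},\,2\gamma^t\Big\}\le\frac{2\iota\,\mathcal E_j}{\kappa^\star}+\frac2N. \tag{12}$$

Consider the penalty anchored at $\mu_{j-1}$ with level $i$, for $j\ge2$. Entries with $n_x\ge4^i\lambda$ have $\sqrt{\lambda/n_x}\le2^{-i}$. Other retained entries have $z_a=0$ and $\sqrt{\lambda/n_x}\le2^i\lambda/n_x$. By (5),
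$$\max_\nu\sum_{s,b}d^{\mu^\star,\nu}(s,b)\,\psi_{s,b}(\mu^\star(s))\lesssim H\big(2^{-i}D_{j-1}+2^iK\lambda/M_j\big).$$
Lemma 5 then gives, for a universal $c_2\ge1$,
$$\mathcal E_j\le c_2\Big(\Phi_2\sqrt{\lambda/M_j}+2^iKH^2\lambda/M_j+2^{-i}H^2D_{j-1}\Big).$$

Choose the smallest $i$ with $2^i\ge8c_2H^2\iota/\kappa^\star$. If $i>J$, then $N\lesssim H^2\iota/\kappa^\star$ and (c) is trivial. Otherwise, (12) yields
$$\mathcal E_j\le\tfrac14\mathcal E_{j-1}+c_3B_j,\qquad B_j:=\Phi_2\sqrt{\frac\lambda{M_j}}+\frac{KH^4\lambda\iota}{\kappa^\star M_j},$$
for a universal $c_3$. We have $B_{j-1}\le2B_j$ and $\mathcal E_1\le2H\le2c_3B_1$. Induction gives $\mathcal E_j\le2c_3B_j$, and $j=J$ proves (c). ∎

## C Auxiliary lemmas for Theorem 1

### C.1 A total-variance inequality

Let $\pi$ be a stationary policy pair with state kernel $P^\pi$. Let $d$ be its occupancy from a nonnegative initial measure $\rho'$. If $0\le U\le L$, $g\ge0$ and $U\le\gamma P^\pi U+g$, then
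$$\gamma^2\sum_xd(x)\,\mathsf{sd}^2_{P_x}(U)\le2L\sum_sd(s)g(s). \tag{13}$$
Indeed, by Jensen's inequality, the average of $\gamma^2\mathsf{sd}^2_{P_x}(U)$ over the actions at each state is at most
$$\gamma^2P^\pi U^2-(\gamma P^\pi U)^2\le\big[\gamma P^\pi U^2-U^2\big]+\big[U^2-(\gamma P^\pi U)^2\big].$$
The second bracket is at most $2Lg$. The first integrates against $d$ to $-(1-\gamma)\rho'^\top U^2\le0$.

### C.2 Proof of Lemma 1

The bounds $1\le K\le1/d_{\min}$ and $\Phi_2\le\Phi_1$ are immediate. For the rest, (F1) allows us to take $\nu$ deterministic. Then $d=d^{\mu^\star,\nu}$ has at most $SA$ nonzero entries. Summing
$$d(x)/d_{\mathsf b}(x)\le C^\star_{\mathsf{clipped}}\big(1+S(A+B)d(x)\big)$$
over these entries gives the remaining bound on $K$.

With $\pi=(\mu^\star,\nu)$ we have $V^\star\le\gamma P^\pi V^\star+1$, so (13) gives $\sum_xd(x)\sigma_x^2\le2H$. Cauchy–Schwarz now gives $\Phi_1\le H\sqrt{2HK}$. Finally, the expression defining $\Phi_2$ is at most
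$$H\sum_s\Big(C^\star\sum_{a,b}d(s,a,b)\,\sigma^2_{s,a,b}\Big)^{1/2}\le H\sqrt{2HC^\star S}.\qquad∎$$

### C.3 Proof of Lemma 2

On the convex set of vectors with $\max V-\min V\le2H$, every retained $x$ satisfies
$$\left|\frac{\partial\beta^\theta_x(V)}{\partial V(s')}\right|\le\gamma\,\frac{(\theta/n_x)\,\widehat P_x(s')\,|V(s')-\widehat P_xV|}{2H\theta/n_x}\le\gamma\widehat P_x(s').$$
Hence each penalty obeys $|p_{s,b}(w;V)-p_{s,b}(w;V')|\le\gamma\sum_aw_a\widehat P_{s,a,b}|V-V'|$, and $\mathcal T$ is monotone on this set. Penalties are unchanged by adding a constant to $V$, so $\mathcal T(V+t)\le\mathcal TV+\gamma t$ for $t\ge0$. Taking $t=\|V-V'\|_\infty$ proves contraction. Also $-H\le\mathcal TV\le1+\gamma H=H$ on $[-H,H]^S$. ∎

### C.4 Proof of Lemma 3

Item 1 follows from the multiplicative Chernoff bound, since at most $M$ triples satisfy $Md_{\mathsf b}(x)\ge\lambda$.

For items 2 and 3, condition on earlier batches and on the triples in the current batch. This fixes the counts and the anchors. For a state $s$ and $u\in[-H,H]$, replace coordinate $s$ of $\mathcal T$ by the constant $u$, and let $V^{s,u}$ be the resulting fixed point. This vector does not depend on the transitions observed from $s$. By Lemma 2,
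$$\|V^{s,u}-V^{s,u'}\|_\infty\le|u-u'|,\qquad V=V^{s,V(s)} .$$

Fix a multiple $u$ of $H/M$, and write $V'=V^{s,u}$. Fix $b$ and $z$, and index the retained triples $(s,a,b)$ by $a$. Bernstein's inequality, applied to the independent next states, gives
$$\Big|\sum_az_a(\widehat P_a-P_a)V'\Big|\lesssim\sqrt{\iota\sum_a\frac{z_a^2\,\mathsf{sd}^2_{P_a}(V')}{n_a}}+H\iota\max_a\frac{z_a}{n_a}. \tag{14}$$

We also use Theorem 10 of Maurer and Pontil (2009). For $n\ge2$ i.i.d. variables in $[0,1]$, it says that the square root of the unbiased sample variance is within $\sqrt{2\log(1/\delta')/(n-1)}$ of the standard deviation with probability at least $1-2\delta'$. Passing to the biased variance costs at most $1/n$. Thus
$$|\mathsf{sd}_{\widehat P_a}(V')-\mathsf{sd}_{P_a}(V')|\lesssim H\sqrt{\iota/n_a}. \tag{15}$$
Only observed pairs $(s,b)$ and retained triples matter, so the number of events is polynomial in $N$. A union bound makes (14) and (15) simultaneous, with constants independent of $C_{\mathsf b}$.

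Now choose $u$ within $H/M$ of $V(s)$. Replacing $V'$ by $V$ changes each standard deviation by at most $H/M\le H/n_a$. It changes the left side of (14) by at most
$$\frac{2H}M\sum_az_a\le2H\max_a\frac{z_a}{n_a},$$
because $\sum_an_a\le M$. So (14) and (15) hold for $V$ as well.

For large $C_{\mathsf b}$, the difference in (15) is at most $H\sqrt{\lambda/n_a}$, which gives item 2. Substituting (15) into (14) and bounding the maximum by the $\ell_2$ norm gives item 3. ∎

### C.5 Proof of Lemma 4

Suppress the indices $s,b$. We first show that $|w^\top E|\le p(w;V)$ for all $w$ and all $p\in\mathcal P$. Lemma 3(3) gives $|E|\le\beta$ entrywise, which handles the pointwise penalty. For the pilot penalty,
$$|w^\top E|\le\sqrt A\,\|w\circ\beta\|_2=\tfrac\Lambda2\|w\circ\beta\|_2\le\tfrac12p(w;V). \tag{16}$$
For an anchored penalty, note that $\beta_x\le3H\sqrt{\lambda/n_x}$ on retained triples. Hence
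$$|w^\top E|\le\|z\circ\beta\|_2+\|(w-z)\circ\beta\|_1\le\|w\circ\beta\|_2+2\|(w-z)\circ\beta\|_1\le p(w;V).$$

The fixed-point equation now gives the left inequality in (6). It gives the right inequality when $V(s)>-H$. When $V(s)=-H$, the right inequality holds because $\mathsf QV\ge-H$.

Since $\mathsf QV\le r+\gamma PV_+$, we obtain $V_+(s)\le\min_b\mu(s)^\top(r+\gamma PV_+)_{s,b}$. Iterating gives $V_+\le V^{\mu,\star}\le V^\star$. It follows that $\mathsf QV\le Q^\star$, and so $V(s)\le\min_b\mu(s)^\top Q^\star_{s,b}$.

It remains to prove (7), which is asserted and used only in the regime $\Lambda\zeta\le c_0$ of Step 4. The bounds (8) rely on (6) alone. For small $c_0$ they give $\widetilde V>-H$, so the truncation in (4) is inactive. The fixed-point equation and (16) then give
$$\widetilde V(s)\le\widetilde\mu(s)^\top(\mathsf Q\widetilde V)_{s,b}-\tfrac12p_{s,b}(\widetilde\mu(s);\widetilde V),$$
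and the last inequality in (16) yields (7). ∎

### C.6 Proof of Lemma 5

Let $U=V^\star-V\in[0,2H]^S$. Take $w=\mu^\star(s)$ in (6), and let $\nu_0(s)$ be a minimizing column. Put $\pi=(\mu^\star,\nu_0)$ and
$$g(s)=2p_{s,\nu_0(s)}(\mu^\star(s);V)+H\sum_{a:\,(s,a,\nu_0(s))\text{ not retained}}\mu^\star(a\mid s).$$
Then $V\ge r^\pi+\gamma P^\pi V-g$, whereas $V^\star\le r^\pi+\gamma P^\pi V^\star$. Thus $U\le\gamma P^\pi U+g$.

Fix $\nu$ and $t$. Let $\rho'$ be $\gamma^t$ times the law of $s_t$ under $(\mu^\star,\nu)$. Let $d$ be the occupancy of $\pi$ from $\rho'$, and put $X=\sum_sd(s)g(s)$. Iteration gives $\rho'^\top U\le HX$.

The measure $d$ is dominated by the occupancy from $\rho$ of $\mu^\star$ against an opponent who switches from $\nu$ to $\nu_0$ at time $t$. By (F1), $d\le d^{\mu^\star,\nu'}$ for some stationary $\nu'$.

Let $\eta_x=\theta/(Md_{\mathsf b}(x))$. Lemma 3(2), (5) and (F3) give
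$$\beta^\theta_x(V)+H\,\mathbb 1\{x\text{ not retained}\}\lesssim\sqrt{\eta_x}\,\sigma_x+\gamma\sqrt{\eta_x}\,\mathsf{sd}_{P_x}(U)+H\eta_x .$$
Keep the $\ell_q$ norm for the first term, and use the $\ell_1$ norm for the other two. We have $\sum_xd(x)\eta_x\le K\theta/M$. Cauchy–Schwarz and (13) therefore give
$$X\lesssim\frac{\Phi_q}H\sqrt{\frac\theta M}+\sqrt{\frac{K\theta}M}\sqrt{HX}+\frac{HK\theta}M+\sum_{s,b}d^{\mu^\star,\nu'}(s,b)\,\psi_{s,b}(\mu^\star(s)).$$
By the AM–GM inequality, the second term, including its constant, is at most $X/2+O(HK\theta/M)$. Rearrange, multiply by $H$, and take the supremum over $\nu$ and $t$. ∎

## D Proof of Theorem 2

In this appendix, $O(\cdot)$ and $o(\cdot)$ may depend on the instance and on $R$.

### D.1 Local structure

Let $\mathcal A_s,\mathcal B_s$ be the supports of $\mu^\star(s),\nu^\star(s)$. Let $\mathcal S^\star,\mathcal X^\star$ be the states and triples in the support of $d^\star$. Let $\Pi$ be the finite set of policies that choose one action of $\mathcal B_s$ at each $s\in\mathcal S^\star$ and follow $\nu^\star$ elsewhere. By (F1), the maximum defining $\ell$ may be taken over $\Pi$. The function $\ell$ is nonnegative, convex and $2H$-Lipschitz in $\|\cdot\|_\infty$.

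At a unique saddle point, every unused action is strictly worse than the value against the opponent's optimal strategy (strict complementarity; Bohnenblust et al., 1950). Together with sharpness, this gives the following stability property.

**(S)** If a matrix with a unique saddle point is perturbed by a sufficiently small $\xi$, every new saddle point is within $O(\|\xi\|_\infty)$ of the old one and has the same supports.

For $s\in\mathcal S^\star$, the matrix $Q^\circ(s)$ also has the unique saddle point $(\mu^\star(s),\nu^\star(s))$. To see this, recall from (F4) that $Q^\circ(s)\le Q^\star(s)$, with the same value and with equality on the rows $\mathcal A_s$. Any maximin strategy of $Q^\circ(s)$ is thus maximin for $Q^\star(s)$. Any minimax strategy $v$ of $Q^\circ(s)$ satisfies $(Q^\star(s)v)_a\le V^\star(s)$ for $a\in\mathcal A_s$. By strict complementarity, $(1-t)\nu^\star(s)+tv$ is minimax for $Q^\star(s)$ when $t>0$ is small. Hence $v=\nu^\star(s)$.

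### D.2 The upper bound

**The estimator.** The *empirical game with shift $u$* is defined by
$$\widehat Q(x)=\mathbb 1\{x\text{ observed}\}\,\big(r_x-u_x/\sqrt N+\gamma\widehat P_x\widehat V\big),\qquad \widehat V(s)=\mathsf{val}\,\widehat Q(s).$$

1. Solve this game with $u=0$ on the first $\lceil\sqrt N\rceil$ samples.
2. Substitute its saddle points, value, kernel and sampling frequencies into $F(u)=\mathbb E\,\ell(G-u)$, obtaining $\widehat F$.
3. Let $\widehat u$ minimize $\widehat F$ over $\|u\|_\infty\le\log N$, and extend it by zero to all triples. Set $\widehat u=0$ if $\widehat F$ is undefined.
4. On the remaining samples, solve the game with shift $\widehat u$ and return a maximin policy $\widehat\mu$.

The mirrored procedure gives $\widehat\nu$.

**Analysis.** Fix any sequence $P_N\in\mathcal U_N(R)$, and use a subscript $N$ for quantities under $P_N$. Hoeffding's inequality shows that the following hold outside an event of probability $o(N^{-1/2})$:

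- Both subsamples recover the supports of $d_{\mathsf b}$ and of the covered rows of $P$.
- The first subsample estimates $d_{\mathsf b}$ and those rows within $O(N^{-1/8})$.
- The second estimates those rows within $O(\log N/\sqrt N)$.

The exceptional event contributes $o(1)$ to the scaled risk, so we work on its complement.

By (S), the first subsample identifies $\mathcal X^\star$, and it estimates the occupancies and variances in $F$ within $O(N^{-1/8})$. Thus $\widehat F-F=o(1)$ uniformly on $\|u\|_\infty\le\log N$, and $F(\widehat u)\le\mathcal W^-+o(1)$.

On the second subsample, $\|\widehat Q-Q^\circ\|_\infty=O(\log N/\sqrt N)$. By (S), on $\mathcal S^\star$ the saddle points of both $\widehat Q(s)$ and $Q_N^\star(s)$ have supports $\mathcal A_s,\mathcal B_s$ and lie within $O(\log N/\sqrt N)$ of $(\mu^\star(s),\nu^\star(s))$.

The policy $\widehat\mu$ is $o(1)$-optimal in every matrix $Q^\circ(s)$, and $Q^\circ\le r+\gamma PV^\circ$. Hence
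$$V^\circ-o(1)\le V_N^{\widehat\mu,\star}\le V^\star+o(1).$$
By (F4) and strict complementarity, a best response to $\widehat\mu$ uses only actions in $\mathcal B_s$ on $\mathcal S^\star$. So $V_N^{\widehat\mu,\star}(\rho)=\min_{\nu\in\Pi}V_N^{\widehat\mu,\nu}(\rho)$.

Put $\xi=\gamma(\widehat P-P_N)\widehat V-\widehat u/\sqrt N$. For $s\in\mathcal S^\star$ and $b\in\mathcal B_s$ we have $\widehat\mu(s)^\top\widehat Q_{s,b}=\widehat V(s)$. By (F2), every $\nu$ supported on the sets $\mathcal B_s$ satisfies
$$V_N^{\widehat\mu,\nu}(\rho)=\widehat V(\rho)-H\langle d_N^{\widehat\mu,\nu},\xi\rangle.$$
Also $V_N^{\widehat\mu,\nu^\star_N}(\rho)=V_N^\star(\rho)$, because $\nu_N^\star(s)$ equalizes the rows in $\mathcal A_s$. Therefore
$$\sqrt N\big(V_N^\star-V_N^{\widehat\mu,\star}\big)(\rho)=H\max_{\nu\in\Pi}\big\langle d_N^{\widehat\mu,\nu}-d_N^{\widehat\mu,\nu_N^\star},\sqrt N\xi\big\rangle=\ell(G_N-\widehat u)+o(1),$$
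where $G_N=\sqrt N\gamma(\widehat P-P_N)V^\star$ on $\mathcal X^\star$, with unobserved entries set to zero.

The vector $G_N$ is independent of $\widehat u$ and has bounded second moments. It converges in law to $G$ by the central limit theorem, hence also in 1-Wasserstein distance. Thus $\mathbb E\,\ell(G_N-u)\to F(u)$ uniformly in $u$. The max-player's scaled risk is at most $\mathcal W^-+o(1)$, and adding the mirrored bound gives $\mathcal W+o(1)$.

### D.3 The lower bound

**A parametric submodel.** Let $h$ range over vectors supported on the $m$ triples of $\mathcal X^\star$ with $\sigma_x>0$. If $m=0$, then $\mathcal W=0$ and there is nothing to prove. On those triples set
$$P^h_x(s')=P_x(s')\Big[1+\frac{h_x}{\sqrt N}\,\frac{\gamma\,(V^\star(s')-P_xV^\star)}{\sigma_x^2}\Big],$$
and leave other rows unchanged. Then $\gamma(P^h-P)V^\star=h/\sqrt N$. For large $N$, the kernel $P^h$ lies in $\mathcal U_N(R)$ whenever $\|h\|_\infty\le\varrho$, where $\varrho$ is proportional to $R$. The model is differentiable in quadratic mean, with Fisher information $\operatorname{diag}(d_{\mathsf b}(x)/\sigma_x^2)$. Its limit experiment is the observation $Y=h+G$.

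Fix $R$. Take a subsequence and estimators whose scaled worst-case risk converges to the $\liminf$ in the theorem. This limit is finite by D.2.

**Tightness.** We claim that $\sqrt N(\widehat\mu(s)-\mu^\star(s))$ is tight under $h=0$ for each $s\in\mathcal S^\star$. Let $\nu$ minimize $\widehat\mu(s)^\top Q^\star_{s,b}$ at $s$ and follow $\nu^\star$ elsewhere. By (F2) and sharpness,
$$\mathsf{Gap}(\widehat\mu,\widehat\nu)\ge H\,d^{\widehat\mu,\nu}(s)\,\kappa^\star\|\widehat\mu(s)-\mu^\star(s)\|_1 .$$
Induct on the length of a shortest path from $\operatorname{supp}\rho$ to $s$ under the NE. At earlier states of this path, $\widehat\mu\to\mu^\star$ in probability. So $d^{\widehat\mu,\nu}(s)$ is bounded away from zero with probability tending to one, and the claim follows.

Consequently, $T_N(s,a,b):=\sqrt N\,(V^\star(s)-\widehat\mu(s)^\top Q^\star_{s,b})$ is tight on $\mathcal X^\star$, as is its mirror $T_N^+$. By contiguity, these statements hold under every fixed $h$.

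**Expansion of the gap.** Apply (F2) under $P^h$ with $V=V^\star$ and $\nu\in\Pi$. Outside $\mathcal S^\star$ the opponent plays $\nu^\star$, so those states contribute nonnegative terms to $V^\star(\rho)-V^{\widehat\mu,\nu}_{P^h}(\rho)$. Dropping them gives
$$\sqrt N\big(V^\star(\rho)-V^{\widehat\mu,\nu}_{P^h}(\rho)\big)\ge H\langle d^{\mu^\star,\nu},T_N-h\rangle-o_{\mathbb P}(1).$$
Optimality of $\nu^\star$ gives $\langle d^\star,T_N\rangle\ge0$. Maximizing over $\Pi$ therefore gives the lower bound $\ell(T_N-h)-H\langle d^\star,h\rangle-o_{\mathbb P}(1)$. In the mirrored game $h$ changes sign, so the linear terms cancel:
$$\sqrt N\,\mathsf{Gap}_{P^h}(\widehat\mu,\widehat\nu)\ge\ell(T_N-h)+\ell^+(T_N^++h)-o_{\mathbb P}(1). \tag{17}$$

**Passing to the limit.** Along a further subsequence, $(T_N,T_N^+)$ converges jointly with the score under $h=0$. By Le Cam's third lemma it converges in law under every $h$. The asymptotic representation theorem (van der Vaart, 1998, Theorem 7.10) states that such limit laws are the laws of one randomized function $(T,T^+)$ of $Y$. By (17) and Fatou's lemma, the limiting risk is at least
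$$\sup_{\|h\|_\infty\le\varrho}\mathbb E_h\big[\ell(T-h)+\ell^+(T^++h)\big].$$

Average $h$ uniformly over this cube. Write $T-h=G-(Y-T)$, and restrict to $\|G\|_\infty\le t$ and $\|Y\|_\infty\le\varrho-t$. On this region, the joint density of $(Y,G)$ is $(2\varrho)^{-m}$ times the density of $G$. The average of the first term is thus at least
$$(1-t/\varrho)^m\ \inf_u\mathbb E\big[\ell(G-u)\,\mathbb 1\{\|G\|_\infty\le t\}\big].$$
Let $R\to\infty$ and then $t\to\infty$. The law of $G$ given $\|G\|_\infty\le t$ converges to that of $G$ in 1-Wasserstein distance, and $\ell$ is Lipschitz, so the limit is $\mathcal W^-$. Since $G$ is symmetric, the second term likewise gives $\mathcal W^+$. ∎

### D.4 The instance in Remark 2

Take two absorbing states $+$ and $-$, and $S-2$ start states on which $\rho$ is uniform. A start state pays zero. It moves to $+$ with probability $\frac14+\frac12\mathbb 1\{a=b\}$ and to $-$ otherwise. Set
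$$r(+,a,b)=\tfrac13\big(2+\mathbb 1\{a=1\}-\mathbb 1\{b=1\}\big),\qquad r(-,a,b)=r(+,a,b)-\tfrac13 .$$
The unique NE is uniform at start states and plays $(1,1)$ at absorbing states.

Let $d_{\mathsf b}$ put mass $\frac1{CH(S-2)A}$ on each start triple and $1/C$ on each absorbing triple with $a=1$ or $b=1$. Spread the remaining mass evenly over the absorbing triples. Then $C^\star=C$ and $C/3\le C^\star_{\mathsf{clipped}}\le C$.

Under $\mu^\star$, the chance of reaching $+$ does not depend on $\nu$. With $\bar y_{s,b}=\frac1A\sum_ay(s,a,b)$, we get
$$\ell(y)=\frac1{S-2}\sum_{s\text{ start}}\Big(\max_b\bar y_{s,b}-\frac1A\sum_b\bar y_{s,b}\Big).$$
Start triples have $\sigma_x^2=\gamma^2H^2/48$, so the $\bar G_{s,b}$ are i.i.d. with variance $\gamma^2C(S-2)H^3/48$. By convexity and symmetry in $b$, the shift $u=0$ is optimal. The expected maximum of $A$ independent standard Gaussians is of order $\sqrt{\log A}$, and the mirrored computation is identical. Hence $\mathcal W^2\asymp CSH^3\log A$.

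## E Proof of Theorem 3

### E.1 Constructing hard instances

By mirroring, assume $A\ge B$. Let $k=\lfloor A/2\rfloor$ and
$$\tau=\frac{2\kappa}{\gamma H}\le\frac1{4\log(A+B)}.$$
There are absorbing states $+$ and $-$ with rewards $1$ and $0$, and $S-2$ start states with reward $0$. The distribution $\rho$ spreads mass $p_0$ evenly over the start states and puts the rest on $-$.

Group $2k$ of the max-player's actions into pairs. At each start state $s$, a hidden bit $\vartheta_{s,i}$ marks one action of pair $i$ as *correct*. All other actions are *wrong*. The game moves to $+$ with probability
$$\tfrac12-\tau\,\mathbb 1\{b=1,\ a\text{ is wrong}\}$$
and to $-$ otherwise.

At a start state, the maximin strategies are exactly those supported on correct actions, and every min-player strategy is minimax. A strategy with mass $t$ on wrong actions loses $\gamma H\tau t=2\kappa t$ and has $\ell_1$ distance $2t$ from the optimal set. Hence $\kappa^\star=\kappa$.

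Choose the NE that plays the uniform distribution on correct actions against $b=2$ at start states, and $(1,1)$ at absorbing states. Put $q_0=\frac{p_0}{CH(S-2)k}$. Let $d_{\mathsf b}$ assign

- mass $q_0$ to each start triple with $b\ne2$;
- mass $kq_0$ to each start triple with $b=2$;
- mass $1/C$ to each absorbing triple with $a=1$ or $b=1$.

These masses total at most $4(A+B)/C\le\frac12$. Spread the rest evenly over the absorbing triples. Each start state has occupancy $\frac{p_0}{H(S-2)}$, so $C^\star\le C$. The distribution $d_{\mathsf b}$ does not depend on $\vartheta$. It has full support, so $\kappa^\circ=\kappa^\star$.

### E.2 Bounding the Bayes risk

Give the bits independent uniform priors. The likelihood factorizes over them. Let $L_{s,i}$ be the log-likelihood ratio of $\vartheta_{s,i}$.

Given $\vartheta$, the variable $L_{s,i}$ is a sum of $N$ independent terms. Each term is nonzero with probability at most $2q_0$, is bounded by $4\tau$, and has mean $O(q_0\tau^2)$. Bernstein's inequality and a union bound give
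$$\mathbb E\max_{i\le k}|L_{s,i}|\lesssim Nq_0\tau^2+\sqrt{Nq_0\tau^2\log(2k)}+\tau\log(2k).$$
This expectation is at most a universal constant $c_4$ provided that
$$Nq_0\tau^2\log(A+B)\le1. \tag{18}$$

Given the data, every action at $s$ is wrong with probability at least $(1+e^{\max_i|L_{s,i}|})^{-1}$. The function $t\mapsto(1+e^t)^{-1}$ is convex and decreasing on $[0,\infty)$. So, under (18), any estimator puts expected mass at least $c_5:=(1+e^{c_4})^{-1}$ on wrong actions at each start state. Its Bayes risk is at least $2\kappa p_0c_5$.

Set $p_0=\varepsilon/(2c_5\kappa)$, which is at most $1$ when $c\le2c_5$. The Bayes risk is then at least $\varepsilon$. Since $k\ge(A+B)/6$, $S-2\ge S/3$ and $\tau\le4\kappa/H$,
$$q_0\tau^2\lesssim\frac{\kappa\varepsilon}{CS(A+B)H^3}.$$
The assumed bound on $N$ therefore implies (18) for small $c$. ∎

## References

- Agarwal, A., Kakade, S., and Yang, L. F. (2020). Model-based reinforcement learning with a generative model is minimax optimal. *COLT*.
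- Azar, M. G., Munos, R., and Kappen, H. J. (2013). Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 91.
- Bohnenblust, H. F., Karlin, S., and Shapley, L. S. (1950). Solutions of discrete, two-person games. *Contributions to the Theory of Games I*.
- Chen, C., Zhang, Y., Liu, X., Xie, Z., Liu, S. D., and Jiang, N. (2026). Offline two-player zero-sum Markov games with KL regularization. arXiv:2605.13025.
- Cui, Q. and Du, S. S. (2022a). When are offline two-player zero-sum Markov games solvable? *NeurIPS*.
- Cui, Q. and Du, S. S. (2022b). Provably efficient offline multi-agent reinforcement learning via strategy-wise bonus. *NeurIPS*.
- Gilpin, A., Peña, J., and Sandholm, T. (2012). First-order algorithm with $O(\ln(1/\epsilon))$ convergence for $\epsilon$-equilibrium in two-person zero-sum games. *Mathematical Programming*, 133.
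- Hirano, K. and Porter, J. R. (2009). Asymptotics for statistical treatment rules. *Econometrica*, 77.
- Hoffman, A. J. (1952). On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49.
- Jiang, J. and Zhang, M. (2026). An LP-based approach for bilinear saddle point problem with instance-dependent guarantee and noisy feedback. arXiv:2602.12513.
- Khamaru, K., Xia, E., Wainwright, M. J., and Jordan, M. I. (2021). Instance-optimality in optimal value estimation: Adaptivity via variance-reduced Q-learning. Preprint.
- Li, G., Shi, L., Chen, Y., Chi, Y., and Wei, Y. (2024). Settling the sample complexity of model-based offline reinforcement learning. *Annals of Statistics*, 52.
- Maiti, A., Jamieson, K., and Ratliff, L. J. (2023). Instance-dependent sample complexity bounds for zero-sum matrix games. arXiv:2303.10565.
- Maurer, A. and Pontil, M. (2009). Empirical Bernstein bounds and sample variance penalization. *COLT*.
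- Puterman, M. L. (1994). *Markov Decision Processes*. Wiley.
- Shapley, L. S. (1953). Stochastic games. *PNAS*, 39.
- van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.
- Wang, X., Cui, Q., and Du, S. S. (2022). On gap-dependent bounds for offline reinforcement learning. *NeurIPS*.
- Wei, C.-Y., Lee, C.-W., Zhang, M., and Luo, H. (2021). Last-iterate convergence of decentralized optimistic gradient descent/ascent in infinite-horizon competitive Markov games. *COLT*.
- Yan, Y., Li, G., Chen, Y., and Fan, J. (2024). Model-based reinforcement learning for offline zero-sum Markov games. *Operations Research*, 72. arXiv:2206.04044.
- Yin, M. and Wang, Y.-X. (2021). Towards instance-optimal offline reinforcement learning with pessimism. *NeurIPS*.
- Zhang, Y., Bai, Y., and Jiang, N. (2023). Offline learning in Markov games with general function approximation. *ICML*.
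- Zhang, Z., Zhou, Y., and Ji, X. (2020). Almost optimal model-free reinforcement learning via reference-advantage decomposition. *NeurIPS*.
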